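\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\lap}{\lessapprox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}

\title{Scaling Laws for Multiple Regression Beyond SGD:\\ The Price of Many Outputs}
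\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with a power-law spectrum $\lambda_i\asymp i^{-a}$ is the standard solvable model of neural scaling laws. Recent work extends its scaling law for stochastic gradient descent (SGD) to multiple regression with $p$ outputs, and obtains a law that does not involve $p$. We determine how far that law can be improved by one-pass methods whose iterates are polynomially bounded linear combinations of past gradients, with coefficients that may depend arbitrarily on past data. For $T$ steps of batch size $b$, $N=Tb$ samples, $p\le\sqrt T$ outputs and the leading $m$ features, $2p\le m\le N$, the best error over the worst such spectrum is
\[
\sigma^2+\wt\Theta\big(m^{1-a}+(\sigma^2/N)^{1-1/a}+k^{1-a}\big),\qquad k=\frac Tp\min\{T,bp\}^{2/a}.
\]
For noiseless labels and batch size one, additional outputs are therefore free when $a\le2$, and multiply the optimal error by $p^{(a-1)(a-2)/a}$ when $a>2$. The lower bound extends the residual polynomial method to stochastic gradients with data-dependent coefficients.
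\end{abstract}

\section{Introduction}

Scaling laws guide the allocation of data and parameters in the training of large language models~\cite{kmh20}. They can be proved in linear regression with covariance eigenvalues $\lambda_i\asymp i^{-a}$, $a>1$~\cite{lwk24}. Chen, Guo, Li, Liang, Shi and Song~\cite{cgl25} carry this analysis over to multiple regression, where the label has $p$ coordinates. For one-pass SGD with $N$ samples, a sketch of dimension $m$ and a constant noise level $\sigma^2$, their law is
\begin{align}\label{eq:source}
\sigma^2+\Theta(m^{1-a})+\wt\Theta(N^{-(a-1)/a}).
\end{align}
The number of outputs does not appear in it.

When the noise is small, there is much room for improvement. With one output, every linear combination of the samples is a linear combination of single-sample gradients. Well-chosen coefficients then reach the information-theoretic rate $N^{1-a}$. Multiple regression has an obstacle that scalar regression lacks: a gradient is a matrix, and one step size or momentum coefficient multiplies all of its $p$ columns. This raises the following question.

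\begin{center}
{\it What is the best scaling law that gradient methods can attain in multiple regression,\\ and does it depend on the number of outputs?}
\end{center}

We answer it for gradient-span methods (Definition~\ref{def:span}). Subject to a polynomial bound on the iterates, this class contains SGD with any schedule, momentum with any amount of memory, weight decay, averaging, norm clipping and one-pass conjugate gradient schemes. We make three contributions.
\begin{itemize}
\item We prove a lower bound for the whole class, at every batch size (Theorem~\ref{thm:lower}).
\item We construct a method in the class that matches it up to logarithmic factors (Theorem~\ref{thm:upper}).
\item We deduce that multiple regression can be polynomially harder for gradient methods than $p$ separate regressions. At batch size one this happens exactly when $a>2$ (Corollary~\ref{cor:price}).
\end{itemize}

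The formula for $k$ has a short explanation. The $T$ coefficients suffice to control $j=T/p$ rows of the parameter matrix exactly. Below these rows, about $j$ samples are needed for one reliable multiplication by the covariance. This leaves $D=\min\{T,N/j\}$ multiplications, and a polynomial of degree $D$ reaches the eigenvalue $\lambda_j/D^2\asymp\lambda_k$. Most of the paper is spent proving that no adaptive strategy does better. The difficulty is that a method can concentrate its gradients on a few output directions, and can choose these directions after seeing the data.

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the results. Section~\ref{sec:metric} removes the output directions on which a method concentrates. Section~\ref{sec:noise} shows that gradient noise cannot cancel in the remaining directions. Section~\ref{sec:lower} completes the lower bound. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:conclusion} concludes and lists the limitations.

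\section{Related Work}\label{sec:related}

\subsection{Scaling Laws}

Several works improve the data exponent $(a-1)/a$ of Eq.~\eqref{eq:source} for one noiseless output by using momentum~\cite{yv24,feg25}. The corner algorithms of Yarotsky~\cite{yar25} approach the exponent $\min\{2,a\}(a-1)/a$, which is optimal among corner algorithms. With exact gradients, conjugate gradients has the tight exponent $(a+2)(a-1)/a$ in the number of steps~\cite{vy24}. Our formula gives that exponent at $p=1$ and large $b$.

Recent stochastic lower bounds for power-law spectra concern structured families of methods. Morwani, Meterez, Nair and Kakade~\cite{mmnk26} treat heavy ball and accelerated SGD. Wan and Fang~\cite{wf26} treat momentum with a fixed low-rank preconditioner and nonincreasing step sizes. Both papers have one output. We allow unlimited memory and arbitrary data-dependent coefficients, and our subject is the dependence on $p$.

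\subsection{Regression Problems}

Matrix-valued problems have been used to compare Muon with SGD and SignSGD~\cite{pmb26,tyzz26}. We know of no earlier result that determines the cost of the number of outputs for all gradient-span methods.

Several ingredients of our proofs come from elsewhere. Residual polynomials are the classical tool for exact gradients~\cite{ny83}. Perturbed Krylov methods behave as though eigenvalues were small intervals~\cite{gre89}, and potential theory gives lower bounds for clustered spectra~\cite{kms22}. Our barrier function is of the kind used for entire functions of order below $1/2$~\cite{lev96}. Section~\ref{sec:metric} uses a variant of online row sampling~\cite{cmp16} and the merging scheme of~\cite{bs80}. The upper bound combines deflation of the leading eigenvectors, as in~\cite{mb17,wf26}, with a fractional filter. That filter and its analysis by Parseval's identity follow~\cite{yar25}.

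\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:facts} lists standard facts, and Section~\ref{sec:model} defines the problem and the methods.

\subsection{Notations}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $M$, $M_{\cI}$ is the submatrix with rows in $\cI$, and $\tail_\ell(M)$ is the sum of its squared singular values after the largest $\ell$. Projections are orthogonal, and $\Pi^\perp=I-\Pi$. A sign vector of size $s$ is a vector in $\{0,\pm1\}^T$ with $s\ge1$ nonzero entries.

Throughout, $L:=\log N$, and $N$ is large in terms of $a$ and the constant $K$ of Definition~\ref{def:span}. Constants $C$ depend only on $(a,K)$ and may change between lines. In proofs, $f\lap g$ means $f\le CL^Cg$. This $C$ never depends on the tuning exponents $C_*$ and $C'$ introduced later. In theorems, $\wt O,\wt\Omega,\wt\Theta$ hide constants and powers of $L$ that depend only on $(a,K)$.

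\subsection{Useful Facts}\label{sec:facts}

\begin{fact}[Gaussian bounds]\label{fact:gauss}
A standard Gaussian $n\times r$ matrix with $n\ge r$ has all singular values within $\sqrt r+y$ of $\sqrt n$, with probability at least $1-2e^{-y^2/2}$~\cite{ds01}. For $0<y<1$, $M\neq0$ and a standard Gaussian vector $z$, Chernoff's bound gives
\[
\Pr[\chi^2_\nu\le y\nu]\le(ey)^{\nu/2},\qquad\Pr[\|Mz\|^2\le y\|M\|_F^2]\le\sqrt{ey}.
\]
\end{fact}

\begin{fact}[Matrix concentration,~\cite{tro12}]\label{fact:tropp}
The following statements hold.
\begin{itemize}
\item Part 1. For a fixed symmetric $H$ and a random symmetric $X$, $\E\tr e^{H+X}\le\tr e^{H+\log\E e^X}$.
\item Part 2. If $0\preceq X_t\preceq yI_n$ are independent and $\sum_t\E X_t\succeq xI_n$, then $\sum_tX_t\succeq xI_n/2$ with probability at least $1-ne^{-x/(8y)}$.
\item Part 3. For fixed $n\times r$ matrices $M_t$ and independent random signs $\epsilon_t$, we have $\Pr[\|\sum_t\epsilon_tM_t\|\ge y]\le(n+r)e^{-y^2/(2v)}$, where $v=\max\{\|\sum_tM_tM_t^\top\|,\|\sum_tM_t^\top M_t\|\}$.
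\end{itemize}
\end{fact}

\begin{fact}[Weyl and Markov]\label{fact:weyl}
A real square matrix $M$ with eigenvalues $\mu_i$ satisfies $\sum_i|\mu_i|^2\le\|M\|_F^2$ and $\prod_i(1+|\mu_i|^2)\le\det(I+M^\top M)$. A real polynomial $q$ of degree at most $n$ satisfies $\max_{[0,y]}|q'|\le(2n^2/y)\max_{[0,y]}|q|$.
\end{fact}

\subsection{Multiple Regression and Gradient-Span Methods}\label{sec:model}

Samples are pairs $(x,y)\in\R^d\times\R^p$, and $\loss(Q):=\E\|Q^\top x-y\|^2$ for $Q\in\R^{d\times p}$. We work in the eigenbasis of $G:=\E[xx^\top]$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$. Our sketch $R$ is the projection onto the first $m\le d$ coordinates, whereas~\cite{cgl25} uses a Gaussian sketch. The case $m=d$ is the problem without a sketch.

\begin{definition}[Gradient-span method]\label{def:span}
Fix a constant $K$. A method with $T$ steps, batch size $b$ and $N=Tb$ samples works as follows.
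\begin{itemize}
\item It chooses $V_0=RV_0\in\R^{d\times p}$ independently of the target and the data.
\item At step $t\in[T]$ it chooses $Q_t\in\mathrm{span}\{V_0,g_1,\dots,g_{t-1}\}$. It then receives $b$ fresh samples and forms
$g_t:=\sum_{i=1}^bRx_{t,i}(Q_t^\top x_{t,i}-y_{t,i})^\top$.
\item It outputs $Q_{T+1}\in\mathrm{span}\{V_0,g_1,\dots,g_T\}$.
\end{itemize}
The scalar coefficients may be any measurable functions of $G$, the noise level, the samples received so far and independent randomness. We require $\|Q_t\|_F\le N^K$ for all $t\le T+1$.
\end{definition}

\section{Main Results}\label{sec:main}

Section~\ref{sec:law} states the optimal scaling law, and Section~\ref{sec:price} draws its consequences for the number of outputs.

\subsection{Optimal Scaling Law for Multiple Regression}\label{sec:law}

The following assumptions are a special case of those in~\cite{cgl25}.

\begin{assumption}[Gaussian model and prior]\label{ass:model}
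We have $x\sim\N(0,G)$ and $y=W^{*\top}x+\varepsilon$, with independent noise $\varepsilon\sim\N(0,\sigma^2I_p/p)$ and $0\le\sigma\le1$. The entries of $W^*$ are independent $\N(0,1/p)$, so that $\E[W^*W^{*\top}]=I$.
\end{assumption}

\begin{assumption}[Power law spectrum]\label{ass:power}
For a fixed $a>1$, $\frac12i^{-a}\le\lambda_i\le2i^{-a}$ for all $i\in[d]$.
\end{assumption}

We write
\[
\err:=\loss(Q_{T+1})-\sigma^2,\qquad D:=\min\{T,bp\},\qquad k:=(T/p)D^{2/a}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that:
\begin{itemize}
\item Assumption~\ref{ass:model} holds, $d\ge8N$ and $p\le\sqrt T$.
\item $\lambda_i$ is $i^{-a}$ rounded down to a power of $e^{-h}$, where $h:=L^{-3}$.
\end{itemize}
Then for every $b\ge1$ and $m\le d$, every gradient-span method satisfies
\[
\E[\err]=\wt\Omega\big(\min\{m,N\}^{1-a}+(\sigma^2/N)^{1-1/a}+k^{1-a}\big).
\]
The first and third terms remain lower bounds if the coefficients may also depend on $W^*$.
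\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic} gives the first two terms and Lemma~\ref{lem:final} gives the third. Only the proof of the second term uses that the coefficients do not depend on $W^*$.
\end{proof}

The hard spectrum differs from $i^{-a}$ by a factor $1+o(1)$, so it satisfies Assumption~\ref{ass:power}.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that:
\begin{itemize}
\item Assumptions~\ref{ass:model} and~\ref{ass:power} hold, and $K$ is large enough in terms of $a$.
\item $p\le\sqrt T$ and $2p\le m\le N$.
\end{itemize}
Then for every $b\ge1$ some gradient-span method satisfies
\[
\E[\err]=\wt O\big(m^{1-a}+(\sigma^2/N)^{1-1/a}+k^{1-a}\big).
\]
\end{theorem}

The proof is in Section~\ref{sec:upper}. The two bounds together give the scaling law.

\begin{theorem}[Optimal scaling law]\label{thm:main}
Under the conditions of Theorem~\ref{thm:upper}, with $d\ge8N$,
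\[
\sup_G\ \inf_{\text{methods}}\ \E[\loss(Q_{T+1})]=\sigma^2+\wt\Theta\big(m^{1-a}+(\sigma^2/N)^{1-1/a}+k^{1-a}\big),
\]
where $G$ ranges over the spectra allowed by Assumption~\ref{ass:power}.
\end{theorem}

\subsection{The Price of Many Outputs}\label{sec:price}

\begin{corollary}\label{cor:price}
In Theorem~\ref{thm:main}, the optimal value of $\E[\err]$ is as follows.
\begin{itemize}
\item Part 1. If $b=1$ and $\sigma=1$, it is $\wt\Theta(m^{1-a}+N^{-(a-1)/a})$.
\item Part 2. If $b=1$, $\sigma=0$ and $m=N$, it is
\[
\wt\Theta(N^{1-a})\quad\text{for }a\le2,\qquad\wt\Theta(N^{1-a}p^{(a-1)(a-2)/a})\quad\text{for }a>2.
\]
\item Part 3. If $b\ge T^2$, $\sigma=0$ and $m=N$, it is $\wt\Theta(T^{-(a+2)(a-1)/a}p^{a-1})$.
\end{itemize}
\end{corollary}

\begin{proof}
For $b=1$ we have $k=Np^{2/a-1}\ge N^{1/a}$. For $b\ge T^2$ we have $k=T^{1+2/a}/p\le N$.
\end{proof}

By Part 1, the exponents of Eq.~\eqref{eq:source} cannot be improved at constant noise. Parts 2 and 3 show that its independence of $p$ fails for optimal methods at low noise. Running the method of Theorem~\ref{thm:upper} separately on each output, with the same samples, gives the rates for $p=1$. The powers of $p$ are thus exactly the cost of sharing scalar coefficients among the outputs.

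\section{Removing Overused Output Directions}\label{sec:metric}

Sections~\ref{sec:metric} to~\ref{sec:lower} assume the conditions of Theorem~\ref{thm:lower} and fix a method. Section~\ref{sec:basic} proves elementary bounds. Section~\ref{sec:small} controls small residuals. Section~\ref{sec:construct} chooses the output directions in which we measure the error.

\subsection{Basic Bounds}\label{sec:basic}

Represent batch $t$, together with its label noise, by a standard Gaussian matrix $Z_t\in\R^{(d+p)\times b}$. Put
\[
E_t:=\begin{bmatrix}G^{1/2}(Q_t-W^*)\\-\sigma p^{-1/2}I_p\end{bmatrix},\qquad U_t:=E_t^\top Z_t .
\]
Then $\loss(Q_t)=\|E_t\|_F^2$, and the columns of $U_t$ are the residuals of batch $t$. For $i\le m$, row $i$ of $G^{1/2}g_t$ is $\lambda_i(Z_tU_t^\top)_i$. We include $W^*$ and the method's randomness in the history at time $0$. Thus $E_t$ is determined before $Z_t$ is drawn.

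\begin{lemma}[Basic bounds]\label{lem:basic}
We have $\E[\err]\ge(\min\{m,N\}^{1-a}+(\sigma^2/N)^{1-1/a})/C$. With probability $1-o(1)$, for all $t$,
\begin{align}\label{eq:poly}
N^{-C}I\preceq E_t^\top E_t\preceq N^CI,\qquad N^{-C}\le\|U_t\|_F\le N^C .
\end{align}
\end{lemma}

\begin{proof}
The columns of every $Q_t$ lie in the span of the columns of $V_0$ and the vectors $Rx_{t,i}$. This space has dimension at most $2N$ and is independent of $W^*$. Restrict it to the first $8N$ coordinates and project onto its orthogonal complement there. This kills $Q_t$ and leaves a Gaussian part of $W^*$ with at least $6N$ rows. So $E_t$ almost surely has full column rank. By Fact~\ref{fact:gauss}, with probability $1-o(1)$,
\[
(Q_t-W^*)^\top G(Q_t-W^*)\succeq\lambda_{8N}(N/p)I\qquad\text{for all }t\le T+1 .
\]
This gives the term $N^{1-a}$ and the first lower bound in Eq.~\eqref{eq:poly}. The rest of Eq.~\eqref{eq:poly} follows from $\|Q_t\|_F\le N^K$, Markov's inequality and Fact~\ref{fact:gauss}. If $m\le N$, the rows after $m$ contribute $\sum_{i>m}\lambda_i\ge m^{1-a}/C$.

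For $\sigma>0$, let $X$ be the design matrix. Then
\[
\E[\err]\ge\E\tr[G(I+X^\top X/\sigma^2)^{-1}]\ge\sum_i\frac{\lambda_i}{1+N\lambda_i/\sigma^2},
\]
where the first step is the Bayes risk and the second uses convexity of the matrix inverse. The sum is at least $(\sigma^2/N)^{1-1/a}/C$ if $(N/\sigma^2)^{1/a}\le d$. Otherwise that term is smaller than $N^{1-a}$.
\end{proof}

\subsection{Few Batches Have Small Residuals}\label{sec:small}

From now on,
\[
\ell:=\lfloor L/b\rfloor,\qquad\kappa:=L^5T/p\ge L^5p .
\]

\begin{lemma}[Small residuals]\label{lem:small}
With probability $1-o(1)$, for every projection $P$ on $\R^p$, the set
\[
\cX(P):=\{t\in[T]:b\tail_\ell(E_tP)>L^4\|PU_t\|_F^2\}
\]
satisfies $b|\cX(P)|\le\kappa$.
\end{lemma}

\begin{proof}
We may assume $\ell<p$. Put $\nu=b(\ell+1)\ge L$. For a subspace $F\subset\R^p$ of dimension $\ell+1$, let $\chi_t(F)$ be the squared Frobenius norm of the projection of $Z_t$ onto $E_tF$. Given the past, it has law $\chi^2_\nu$, so it is at most $e^{-5}\nu$ with probability at most $e^{-2\nu}$. Hence
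\[
\E\exp\big(b\,\#\{t:\chi_t(F)\le e^{-5}\nu\}\big)\le\exp(Te^{b-2\nu})\le e .
\]
For an orthonormal basis $O$ of $F$, $\chi_t(F)=\tr[U_t^\top O(O^\top E_t^\top E_tO)^{-1}O^\top U_t]$. Under Eq.~\eqref{eq:poly} this is $N^C$-Lipschitz in $O$. A union bound over a net of size $\exp(CpL^2)$ shows that, with probability $1-o(1)$,
\begin{align}\label{eq:count}
b\,\#\{t:\chi_t(F)\le e^{-6}\nu\}\le CpL^2\qquad\text{for every }F .
\end{align}

Now fix such an outcome, a projection $P$ and $t\in\cX(P)$. Draw a standard Gaussian $\Omega\in\R^{p\times(\ell+1)}$. The squared distance from a column of $E_tP\Omega$ to the span of the other columns has conditional mean at least $\tail_\ell(E_tP)$. The inverse squares of these distances sum to at least $\sigma_{\min}(E_tP\Omega)^{-2}$. By Fact~\ref{fact:gauss} and Markov's inequality, each of
\[
\sigma_{\min}(E_tP\Omega)^2\ge\frac{\tail_\ell(E_tP)}{16e(\ell+1)^3},\qquad\|\Omega^\top PU_t\|_F^2\le4(\ell+1)\|PU_t\|_F^2
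\]
holds with probability at least $3/4$. When both hold, the range $F$ of $P\Omega$ satisfies
\[
\chi_t(F)\le\frac{\|\Omega^\top PU_t\|_F^2}{\sigma_{\min}(E_tP\Omega)^2}\le\frac{64e(\ell+1)^3\nu}{L^4}\le e^{-6}\nu .
\]
Averaging Eq.~\eqref{eq:count} over $\Omega$ gives $b|\cX(P)|\le2CpL^2\le\kappa$.
\end{proof}

\subsection{Construction of the Output Metric}\label{sec:construct}

A method can hide a query under a large low-rank component. We cannot remove this component from every query. The next lemma shows that it is enough to remove it from a small sample of them.

\begin{lemma}[Causal selection]\label{lem:select}
Let $v_1,\dots,v_M$, $M\le N$, be vectors of norm at most $1$, and let $x\ge1$. There are a set $\cS$ with $|\cS|\le2M/x$ and vectors $v_t'=\sum_{s\in\cS,s<t}\beta_{st}v_s$ with $|\beta_{st}|\le2$, such that
$\|\sum_tc_t(v_t-v_t')\|^2\le CLx\|c\|^2$ for all $c$.
\end{lemma}

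\begin{proof}
Put $\wt v_t=(v_t,e_t)/\sqrt2$, where $e_t$ is the standard basis of $\R^M$, and work in the span of these vectors. Select each $t$ independently with probability $1/x$, with indicator $\delta_t$. Let $r_t$ be the component of $\wt v_t$ orthogonal to the selected $\wt v_s$ with $s<t$. Write $\wt v_t-r_t=\sum_s\beta_{st}\wt v_s$. Its last $M$ coordinates show that $|\beta_{st}|\le\sqrt2$.

The selected $r_t$ are orthogonal, so $\sum_t\delta_tr_tr_t^\top\preceq I$. Given the earlier choices, $\log\E e^{-\delta_tr_tr_t^\top}\preceq-r_tr_t^\top/(2x)$. Iterating Part 1 of Fact~\ref{fact:tropp} gives
\[
\E\tr\exp\Big(\sum_t\big(\tfrac1{2x}-\delta_t\big)r_tr_t^\top\Big)\le M .
\]
So $\sum_tr_tr_t^\top\preceq2x(1+\log3M)I$ with probability at least $2/3$. Also $|\cS|\le2M/x$ with probability at least $1/2$. Some outcome has both properties.
\end{proof}

\begin{lemma}[Output metric]\label{lem:metric}
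On the events of Lemmas~\ref{lem:basic} and~\ref{lem:small}, the following objects exist:
\begin{itemize}
\item A symmetric matrix $A$ with $N^{-C}I_p\preceq A\preceq I_p$ and $\|A\|_F^2\ge p/2$.
\item Sets $\cX,\cS\subset[T]$ with $b|\cX|\le\kappa$ and $|\cS|\le p$.
\item For $t\notin\cX$, a projection $\Pi_t$ onto a subspace of the range of $E_t$, of rank at most $\ell$.
\item For $t\notin\cX$, a linear combination $E_t'$ of $E_t$ and $\{E_s:s\in\cS,s<t\}$, with coefficients bounded by $N^C$.
\end{itemize}
They have the following property. Put $\Pi_t=I$ and $E_t'=0$ for $t\in\cX$, and define
\[
\omega_t:=\|AU_t\|_F,\qquad\Gamma_t:=\frac{A(U_tU_t^\top+bE_t^\top\Pi_t^\perp E_t)A}{\omega_t^2},\qquad\Delta_t:=\frac{b(\Pi_t^\perp E_t-E_t')A}{\omega_t}.
\]
Then, for all $t$ and all $c\in\R^T$,
\begin{align}\label{eq:metric}
\tr\Gamma_t\lap1,\qquad\Big\|\sum_t\Gamma_t\Big\|\lap\kappa,\qquad\Big\|\sum_tc_t\Delta_t\Big\|_F^2\lap\kappa\|c\|^2 .
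\end{align}
\end{lemma}

\begin{proof}
We start from $P=I_p$ and repeatedly shrink the range of $P$. The quantity
\[
f_t(P):=\|PU_t\|_F^2+b\tail_\ell(E_tP)
\]
can only decrease.

{\bf Step 1. Covering a set.} To \emph{cover} $\cG\subset[T]$, record for each $t\in\cG$ the value $f_t^*=f_t(P)$ and the projection $\Pi_t$ onto the leading $\ell$ left singular vectors of $E_tP$, omitting those with singular value zero. Then shrink $P$ in two ways, both computed from the current $P$.

First, the matrix $\sum_{t\in\cG}P(U_tU_t^\top+bE_t^\top\Pi_t^\perp E_t)P/f_t^*$ has trace $|\cG|$. Remove its eigenvectors with eigenvalue above $\kappa$. There are at most $|\cG|/\kappa$ of them.

Second, if $\ell=0$, put $E_t'=E_t$. If $\ell\ge1$, apply Lemma~\ref{lem:select} with $x=\kappa/b$ to $v_t=\sqrt{b/f_t^*}\,\Pi_t^\perp E_tP$, $t\in\cG$, in time order. Put $E_t'=\sum_s\beta_{st}\sqrt{f_t^*/f_s^*}E_s$. For each selected $s$, add $s$ to $\cS$ and remove the row space of $\Pi_sE_sP$. This removes at most $2\ell b|\cG|/\kappa\le2L|\cG|/\kappa$ dimensions.

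Every later $P$ satisfies $E_sP=\Pi_s^\perp E_sP$ for the selected $s$. Therefore every later $P$ satisfies
\begin{align}\label{eq:cover}
\sum_{t\in\cG}\frac{P(U_tU_t^\top+bE_t^\top\Pi_t^\perp E_t)P}{f_t^*}\preceq\kappa I,\qquad\Big\|\sum_{t\in\cG}c_t\frac{b(\Pi_t^\perp E_t-E_t')P}{\sqrt{f_t^*}}\Big\|_F^2\le CL\kappa\|c\|^2,
\end{align}
and each summand on the left has trace at most $1$.

{\bf Step 2. Scheduling the covers.} Keep a list of weighted sets. To \emph{insert} $t$, add $\{t\}$ with weight $1$. While two sets have equal weight, replace them by their union and add their weights. Then cover the resulting set. Call $t$ \emph{stale} if $f_t(P)<f_t^*/2$, where $f_t^*$ comes from the latest cover containing $t$. Insert $1,\dots,T$, and then insert stale indices one at a time until none is left.

If $p\le2L$, then $3LT/\kappa<1$. No direction is removed, no index becomes stale, and $f_t(I)\ge N^{-C}$. If $p>2L$, Eq.~\eqref{eq:poly} gives $N^{-C}\le f_t(P)\le N^C$ as long as $\rank P\ge p/2$. Each reinsertion of $t$ at least halves $f_t^*$, so there are at most $CTL$ insertions during this period. Each insertion contributes weight to $O(L)$ covers. The total number of dimensions removed, and also $|\cS|$, is thus at most $CTL^3/\kappa\le p/4$. Hence the rank never falls below $p/2$, and the procedure stops with $O(L)$ sets in the list.

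{\bf Step 3. Conclusion.} Give each $t$ the data from its latest cover, which is the cover of a set still in the list. For the final $P$, put $\cX=\cX(P)$. If $t\notin\cX$, then
\[
f_t^*\le2f_t(P)\le4L^4\|PU_t\|_F^2 .
\]
Summing Eq.~\eqref{eq:cover} over the $O(L)$ sets proves Eq.~\eqref{eq:metric} for the indices outside $\cX$, with $P$ in place of $A$. All matrices and inverse normalizations involved are bounded by $N^C$. The bounds therefore persist for $A=P+N^{-C_1}P^\perp$ with a large constant $C_1$. For $t\in\cX$ we have $\tr\Gamma_t=1$ and $\Delta_t=0$, and there are at most $\kappa$ such indices.
\end{proof}

\section{Gradient Noise Cannot Cancel}\label{sec:noise}

The matrix $A$ depends on the whole run, including future samples. Section~\ref{sec:uniform} proves an inequality that is uniform enough to allow this. Section~\ref{sec:conditioning} applies it to the gradient noise.

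Let $n:=\lceil L^{C_*}\kappa\rceil$ for a large constant $C_*$. Fix a family of at most $N^4$ deterministic sets $\cI\subset[m]$ of size $n$, called \emph{blocks}. For a block $\cI$ and $c\in\R^T$, define
\[
J_t:=\frac{bE'_{t,\cI}A}{\omega_t},\qquad\xi_t:=\frac{Z_{t,\cI}U_t^\top A}{\omega_t}-J_t,\qquad X_c:=\sum_tc_t\xi_t,\qquad H_c:=\sum_tc_t^2\Gamma_t .
\]
The probabilistic statements below hold for all blocks simultaneously.

\subsection{A Uniform Martingale Inequality}\label{sec:uniform}

\begin{lemma}\label{lem:mgf}
For a square matrix $M$ and a standard Gaussian $z$, let $\Psi(M):=\log\E\exp(z^\top Mz-\|Mz\|^2)$. For every projection $\Pi$,
\[
\Psi(M)\le\tr[M\Pi^\perp]+\|M\Pi^\perp\|_F^2+\rank\Pi .
\]
In particular, $\Psi(M)\le\rank M$.
\end{lemma}

\begin{proof}
We have $\Psi(M)=-\frac12\log\det S(M)$, where $S(M)=\frac12I+\frac12(I-2M)^\top(I-2M)\succeq\frac12I$. Let $M'$ be the compression of $M$ to the range of $\Pi^\perp$. The compression of $S(M)$ dominates $S(M')$, and the corresponding Schur complement dominates $I/2$. Hence $\Psi(M)\le\rank\Pi+\Psi(M')$. If $x_i$ are the real parts of the eigenvalues of $M'$, then
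\[
\Psi(M')\le-\frac12\sum_i\log(1-2x_i+2x_i^2)\le\sum_i(x_i+x_i^2)\le\tr M'+\|M'\|_F^2,
\]
where the first and third steps use Fact~\ref{fact:weyl}. The second step holds because $\log(1-2x+2x^2)+2x+2x^2$ vanishes at $0$ and has derivative $4x(1-x+2x^2)/(1-2x+2x^2)$. For the last claim, let $\Pi$ project onto the row space of $M$.
\end{proof}

\begin{lemma}[Uniform inequality]\label{lem:uniform}
Fix a constant $C_0$. Consider test matrices $Y\in\R^{n\times p}$ of two types, each with a rank bound $r\in[p]$, a time $t_0$ and a complexity $\mathsf e$.
\begin{itemize}
\item Type 1. $Y$ has rank at most $r$ and $\|Y\|_F\le1$. Here $t_0=0$ and $\mathsf e=nr$.
\item Type 2. $Y=Y_0M$, where $M\in\R^{p\times p}$ has rank at most $r$, and $Y_0$ is a linear combination of $s_0$ of the matrices $W^*_\cI$, $V_{0,\cI}/\|V_{0,\cI}\|_F$, $Z_{t,\cI}U_t^\top$, $E_{t,\cI}$ with $t\le t_0$. The coefficients and $\|M\|$ are bounded by $N^{C_0}$. Here $\mathsf e=s_0+pr$.
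\end{itemize}
With probability $1-o(1)$, for all such $Y$ and all sign vectors $c$ of size $s$ supported after $t_0$,
\[
|\langle Y,X_c\rangle|\lap\sqrt{(\mathsf e+s+\kappa r)\tr[YH_cY^\top]}+\sqrt{\kappa s}\,\|Y\|_F+1 .
\]
\end{lemma}

\begin{proof}
Let $\wt Y$ be $Y$ padded with zero rows outside $\cI$. Fix the parameters of $Y$, and a vector $\gamma\in[-N^C,N^C]^T$ with $s$ nonzero entries, all after $t_0$. The exponential of
\begin{align}\label{eq:mart}
\sum_t\Big(\gamma_t\langle Y,Z_{t,\cI}U_t^\top\rangle-\gamma_t^2\|YU_t\|_F^2-b\Psi(\gamma_t\wt YE_t^\top)\Big)
\end{align}
has mean $1$, by conditioning on one batch at a time.

Write a matrix of rank $r$ as a product of two factors. Then $(Y,\gamma)$ is described by $O(\mathsf e+s)$ indices and polynomially bounded real parameters. With probability $1-o(1)$, Eq.~\eqref{eq:poly} holds and all $\|Z_{t,\cI}\|$ and $\|W^*_\cI\|$ are at most $N^C$. On this event, Eq.~\eqref{eq:mart} is $N^C$-Lipschitz in the real parameters. For the term $\Psi$, this follows from $S(\cdot)\succeq I/2$ and $\rank E_t\le p$. A union bound over a grid of mesh $N^{-C}$, the indices and the blocks now shows that Eq.~\eqref{eq:mart} is at most $CL(\mathsf e+s)$ for all choices at once.

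Both types are closed under $Y\mapsto YA$. Apply the last bound to $YA$ and $\gamma_t=\theta c_t/\omega_t$, with $|\theta|\le N^C$. Use Lemma~\ref{lem:mgf} with $\Pi_t$ for $t\notin\cX$, and use $\Psi\le r$ for $t\in\cX$. Since $b\ell\le L$ and $b|\cX|\le\kappa$, we get
\[
\theta\Big\langle Y,X_c-\sum_tc_t\Delta_{t,\cI}\Big\rangle\le\theta^2\tr[YH_cY^\top]+CL(\mathsf e+s+\kappa r).
\]
Choose $\theta^2=(\mathsf e+s+\kappa r)/(\tr[YH_cY^\top]+N^{-4})$, with either sign. Finally, bound the terms $\Delta_{t,\cI}$ by Eq.~\eqref{eq:metric}.
\end{proof}

\subsection{Conditioning of the Noise}\label{sec:conditioning}

\begin{lemma}[No cancellation]\label{lem:rip}
Let $F:=-W^*_\cI A$ and $F_0:=V_{0,\cI}A$. If $C_*$ is large enough, then with probability $1-o(1)$, for all $\alpha,\alpha_0\in\R$ and $c\in\R^T$,
\[
\|\alpha F+\alpha_0F_0+X_c\|_F^2\ge\frac n{18}(\alpha^2+\|c\|^2).
\]
\end{lemma}

\begin{proof}
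Let $c$ be a sign vector of size $s$. Group the eigenvalues of $H_c$ dyadically, with one group for those below $1/p$. This gives $O(L)$ projections $\Lambda$ that sum to $I_p$. By Eq.~\eqref{eq:metric}, $r=\rank\Lambda$ and $\vartheta=\|\Lambda H_c\Lambda\|$ satisfy
\begin{align}\label{eq:groups}
\vartheta\lap\kappa,\qquad\vartheta r\lap s .
\end{align}

{\bf Step 1. Upper bounds.} For any projection $\Lambda$ of rank $r$, apply Lemma~\ref{lem:uniform} to the Type 1 matrix $X_c\Lambda/\|X_c\Lambda\|_F$. This gives $\|X_c\Lambda\|_F^2\lap nr\|\Lambda H_c\Lambda\|+\kappa s$. Therefore
\begin{align}\label{eq:upperrip}
\|X_c\Lambda\|_F^2\lap\kappa(nr+s),\qquad\|X_c\|_F^2\lap ns,
\end{align}
where the second bound is obtained by summing over the groups of $H_c$.

{\bf Step 2. Inner products.} Let $c,c'$ be sign vectors of sizes $s,s'$, with $c$ supported before $c'$. Let $\Lambda$ be a group of $H_{c'}$, with parameters $r,\vartheta$. Then $Y=X_c\Lambda$ is of Type 2 with $s_0\le2s+p$. Since $p\le\kappa$, Lemma~\ref{lem:uniform} and Eq.~\eqref{eq:groups} give
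\[
|\langle Y,X_{c'}\rangle|\lap(\sqrt{\kappa s'}+\sqrt{s\vartheta})\|Y\|_F+1 .
\]
If $s\le nr$, use $\|Y\|_F^2\lap ns$ in the first term and $\|Y\|_F^2\lap\kappa nr$ in the second. The result is $\lap\sqrt{\kappa nss'}$. If $s>nr$, then $\|Y\|_F^2\lap\kappa s$, and Cauchy--Schwarz with Eq.~\eqref{eq:upperrip} gives the same bound. Summing over the groups,
\[
|\langle X_c,X_{c'}\rangle|\lap\sqrt{\kappa nss'} .
\]
Similarly, the test matrices $F\Lambda/\|F\|_F$ give $|\langle F,X_{c'}\rangle|\lap\sqrt{\kappa s'}\|F\|_F$. The same holds for $F_0$, which we omit if it is zero.

By its level sets, every unit vector is a combination of normalized sign vectors, supported inside its support, with total weight $O(\sqrt L)$. A strictly upper triangular $T\times T$ matrix is a sum of $O(L)$ direct sums of rectangular blocks whose rows precede their columns. Hence the off-diagonal part of $(\langle\xi_s,\xi_t\rangle)_{s,t}$ has norm $\lap\sqrt{\kappa n}$. Likewise $\sum_t\langle F,\xi_t\rangle^2\lap\kappa\|F\|_F^2$, and the same holds for $F_0$.

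{\bf Step 3. Lengths.} Let $O\in\R^{n\times(n-p)}$ have orthonormal columns orthogonal to the range of $E_{t,\cI}$. Given the past, $O^\top Z_{t,\cI}$ is standard Gaussian and independent of $U_t$. The range of $U_t^\top$ has dimension at most $p$. By Fact~\ref{fact:gauss}, except with probability $e^{-n/C}$, we have $\|O^\top Z_{t,\cI}v\|\ge\sqrt n\|v\|/2$ on that range. The range of $\Pi_t^\perp E_t$ lies in that of $E_t$, so
\[
O^\top(\xi_t-\Delta_{t,\cI})=O^\top Z_{t,\cI}U_t^\top A/\omega_t .
\]
Thus $\|\xi_t\|_F\ge\sqrt n/2-\|\Delta_t\|_F\ge\sqrt n/3$.

Fact~\ref{fact:gauss} also gives $\sigma_{\min}(W^*_\cI)\ge\frac12\sqrt{n/p}$, so $\|F\|_F^2\ge n/8$. Since $V_0$ is independent of $W^*$, it shows that the projection of $W^*_\cI$ onto the range of $V_{0,\cI}$ has norm at most $CL$. So the cosine of the angle between $F$ and $F_0$ is at most $CL\sqrt{p/n}$ in absolute value.

The Gram matrix of the normalized vectors $F_0,F,\xi_1,\dots,\xi_T$ therefore differs from $I$ by $\lap\sqrt{\kappa/n}$. This is at most $1/2$ for large $C_*$, and the lemma follows.
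\end{proof}

\section{Lower Bound for Multiple Regression}\label{sec:lower}

Section~\ref{sec:residual} attaches a polynomial to each run of the method. Section~\ref{sec:analytic} shows that this polynomial cannot be small at every relevant eigenvalue. Section~\ref{sec:finish} concludes.

Let $\mu_0$ be the largest power of $e^{-h}$ with $\mu_0^{-1/a}\ge4an/h$. Put
\[
\epsilon:=h/(LD)^2,\qquad k_+:=(\epsilon\mu_0)^{-1/a}=\wt O(k).
\]
If $m\le k_+$, Lemma~\ref{lem:basic} already gives $\E[\err]=\wt\Omega(k^{1-a})$. So assume $m>k_+$. Call the powers of $e^{-h}$ in $[\epsilon\mu_0,\mu_0]$ \emph{levels}. A level $\mu$ equals $\lambda_i$ for all $i\in(e^{-h/a}\mu^{-1/a},\mu^{-1/a}]$, hence for at least $h\mu^{-1/a}/(4a)\ge n$ indices. For each level, choose disjoint blocks that cover at least half of these indices. There are at most $k_+\le N^4$ blocks in total.

\subsection{The Residual Polynomial}\label{sec:residual}

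\begin{lemma}\label{lem:polynomial}
On the event of Lemma~\ref{lem:rip}, there are a real polynomial $q$ with $q(0)=1$ and a constant $C_2\ge1$ such that:
\begin{itemize}
\item Part 1. $h\mu^{1-1/a}q(\mu)^2\le C\cdot\err$ for every level $\mu$.
\item Part 2. $|q(\zeta)|\le N^{C_2}$ for complex $\zeta$ with $|\zeta/\mu-1|\le N^{-C_2}$ for some level $\mu$.
\item Part 3. $|q(\zeta)|\le N^{C_2D}$ for complex $\zeta$ with $|\zeta|\le\mu_0$.
\end{itemize}
\end{lemma}

\begin{proof}
In a block of level $\mu$, we have $(G^{1/2}g_t)_\cI A/\omega_t=\mu(\xi_t+J_t)$. Let $\Xi$ and $J$ be the linear maps on $\R^T$ with columns $\xi_t$ and $J_t$. Each $Q_t$ is a combination of $V_0$ and earlier gradients, and $E_t'$ involves only $E_s$ with $s\le t$. So, modulo multiples of $F_0$,
\[
J=\sqrt\mu F\eta^\top+\mu(\Xi+J)B,\qquad E_{T+1,\cI}A=\sqrt\mu F+\mu(\Xi+J)v .
\]
Here $B\in\R^{T\times T}$ is strictly upper triangular, $\eta,v\in\R^T$, and $\|\eta\|\le N^C$. The objects $B,\eta,v$ are the same for all blocks. Define
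\[
q(\zeta):=1+\zeta\eta^\top(I-\zeta B)^{-1}v,\qquad B_\mu:=\mu B(I-\mu B)^{-1}.
\]
Since $B$ is nilpotent, $q$ is a polynomial. Solving the two equations gives, again modulo $F_0$,
\[
J=\sqrt\mu F\eta^\top(I-\mu B)^{-1}+\Xi B_\mu,\qquad E_{T+1,\cI}A=\sqrt\mu\,q(\mu)F+\mu\Xi(I-\mu B)^{-1}v .
\]
Lemma~\ref{lem:rip} now yields, for all $c$,
\begin{align}\label{eq:resolvent}
n\|B_\mu c\|^2\le18\|Jc\|_F^2,\qquad n\mu q(\mu)^2+n\mu^2\|(I-\mu B)^{-1}v\|^2\le18\|E_{T+1,\cI}\|_F^2 .
\end{align}

{\bf Part 1.} Sum the second inequality over the blocks of level $\mu$.

{\bf Part 2.} With $w=\zeta/\mu-1$, we have $I-\zeta B=(I-\mu B)(I-wB_\mu)$. Hence
\begin{align}\label{eq:factor}
q(\zeta)=1+\zeta\eta^\top(I-wB_\mu)^{-1}(I-\mu B)^{-1}v .
\end{align}
By Eq.~\eqref{eq:resolvent}, $\|B_\mu\|$ and $\|(I-\mu B)^{-1}v\|$ are at most $N^C$. The claim follows from the Neumann series.

{\bf Part 3.} Take $\mu=\mu_0$, so that $|w|\le2$. Split $[T]$ into at most $2D$ intervals of length at most $\max\{1,\lfloor\kappa/b\rfloor\}$. We have $\|J_t+\Delta_{t,\cI}\|_F^2\le b\tr\Gamma_t\lap b$. If $c$ is supported on at most $\kappa/b$ indices, Cauchy--Schwarz and Eq.~\eqref{eq:metric} give $\|Jc\|_F^2\lap\kappa\|c\|^2$. By Eq.~\eqref{eq:resolvent}, the diagonal block of $B_\mu$ on each interval then has norm at most $1/4$, for large $C_*$. On an interval of length one this block is zero.

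So the diagonal blocks of $I-wB_\mu$ have inverses of norm at most $2$. The remaining part is strictly block triangular, with at most $2D$ blocks and norm at most $N^C$. Its finite Neumann series gives $\|(I-wB_\mu)^{-1}\|\le N^{CD}$. Substitute this into Eq.~\eqref{eq:factor}.
\end{proof}

The degree of $q$ may be as large as $T$. Part 3 says that below $\mu_0$ it grows like a polynomial of degree about $D$.

\subsection{An Extremal Bound for Polynomials}\label{sec:analytic}

\begin{lemma}\label{lem:analytic}
If a real polynomial $q$ with $q(0)=1$ satisfies Parts 2 and 3 of Lemma~\ref{lem:polynomial}, then $|q(\mu)|\ge1/4$ for some level $\mu$.
\end{lemma}

\begin{proof}
Rescale so that $\mu_0=1$. Put $\rho=1/2-1/L$, and let $\nu$ range over $e^{h\mathbb Z}$.

{\bf Step 1. A barrier.} Define
\[
\cU(\zeta):=h\sum_\nu\nu^\rho\log|1-\zeta/\nu| .
\]
Then $\cU(e^h\zeta)=e^{\rho h}\cU(\zeta)$. Every subsum is at most $h\sum_\nu\nu^\rho\log(1+|\zeta|/\nu)\le C|\zeta|^\rho$. We claim that
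\begin{align}\label{eq:barrier}
\cU(\zeta)\ge|\zeta|^\rho/L\qquad\text{if }|\zeta/\nu-1|\ge N^{-C_2}\text{ for all }\nu .
\end{align}
By scaling, assume that $x=|\zeta|$ has $|\log x|\le h/2$. The term $\nu=1$ is at least $-C_2hL$. The term $\nu=e^{lh}$, $l\ne0$, is at least $hf(lh)$, where $f(s)=e^{\rho s}\log|1-xe^{-s}|$. The total variation of $f$ on $|s|\ge h$ is $O(\log(1/h))$, and $\int_{-h}^h|f|=O(h\log(1/h))$. Moreover,
\[
\int_\R f=\int_0^\infty t^{\rho-1}\log|1-x/t|\,dt=\frac\pi\rho\cot(\pi\rho)x^\rho\ge\frac{2\pi^2x^\rho}{L},
\]
where the second step is a standard Mellin integral and the third uses $\cot(\pi\rho)=\tan(\pi/L)$. Since $h=L^{-3}$, Eq.~\eqref{eq:barrier} follows.

{\bf Step 2. The maximum principle.} Let $\cU_+$ be the subsum over $\nu\ge\epsilon$. For $|\zeta|\le1$, the omitted terms sum to at most $\delta:=C\epsilon^\rho\log(2/\epsilon)$. Remove from the unit disc the closed discs $|\zeta/\mu-1|\le N^{-C_2}$ around the levels. On the remaining domain $\cU_+$ is harmonic. On its boundary, Eq.~\eqref{eq:barrier} and Parts 2 and 3 give
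\[
\log|q|\le C_2L+C_2L^2D(\cU_++\delta).
\]
Since $\log|q|$ is subharmonic, this also holds inside. Put $r_0=(LD)^{-2}$, so that $\epsilon=hr_0$. Then $L^2Dr_0^\rho=L(LD)^{2/L}\le CL$, and $L^2D\delta\le CL^2h^\rho\le CL$. Using Part 2 on the removed discs, we obtain $|q|\le e^{CL}$ on all of $|\zeta|\le r_0$.

{\bf Step 3. Markov's inequality.} By Cauchy's estimates, a Taylor polynomial $\wt q$ of degree $O(L)$ is within $1/8$ of $q$ on $[0,r_0/2]$. Let $M\ge\wt q(0)=1$ be the maximum of $|\wt q|$ on this interval. Each point of the interval is within $2hr_0$ of a level in the interval. If $|q|<1/4$ at all levels, Fact~\ref{fact:weyl} gives $M\le3/8+CL^2hM$. This is impossible for large $N$.
\end{proof}

\subsection{Lower Bound of the Optimization Error}\label{sec:finish}

\begin{lemma}\label{lem:final}
Under the conditions of Theorem~\ref{thm:lower}, $\E[\err]=\wt\Omega(k^{1-a})$.
\end{lemma}

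\begin{proof}
The case $m\le k_+$ was treated above. Otherwise, with probability $1-o(1)$, Lemma~\ref{lem:analytic} and Part 1 of Lemma~\ref{lem:polynomial} give
$\err\ge h(\epsilon\mu_0)^{1-1/a}/C=hk_+^{1-a}/C$.
\end{proof}

\section{Upper Bound for Multiple Regression}\label{sec:upper}

Section~\ref{sec:deflate} uses stored gradients to freeze the leading rows. Section~\ref{sec:accelerate} accelerates the remaining rows. Section~\ref{sec:upperproof} proves Theorem~\ref{thm:upper}.

For a large constant $C'$, put
\[
k_*:=\min\{m,k,(N/\sigma^2)^{1/a}\},\qquad k_0:=\lfloor k_*/L^{C'}\rfloor,\qquad j:=\min\{k_0,\lfloor T/(pL^4)\rfloor\}.
\]
If $k_0=0$, the output $0$ proves the theorem. Otherwise $T^3\ge k\ge L^{C'}$ and $j\ge1$. Checking the two cases in the definition of $j$ gives
\begin{align}\label{eq:budget}
(k_0/j)^{a/2}\le TL^{-C'/3},\qquad k_0+j(k_0/j)^{a/2}\le2NL^{-C'/3}.
\end{align}
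We keep the notation $Z_t,U_t$ of Section~\ref{sec:basic}.

\subsection{Deflation Inside the Gradient Span}\label{sec:deflate}

Choose $V_0$ so that $G^{1/2}V_0$ equals $N^{C_3}I_p$ on rows $j+1,\dots,j+p$ and vanishes elsewhere. Here $C_3$ is large in terms of $a$. Query $V_0$ in the first $2T_0$ steps, where $T_0=\lfloor T/6\rfloor$. Put
\[
\mathsf G_t:=N^{-C_3}G^{-1/2}(g_{2t}-g_{2t-1}),\qquad t\in[T_0].
\]
For $Y\in\R^{j\times p}$, let $c(Y)$ be the minimum-norm least-squares solution of $\sum_tc_t\mathsf G_{t,[j]}=Y$. Define
\[
\mathcal D(Y):=\sum_tc_t(Y)G^{1/2}\mathsf G_t,\qquad\cB_i(Y):=\sum_tc_t(Y)\mathsf G_{t,i}\in\R^p .
\]
The matrix $\mathcal D(Y)$ lies in the gradient span. The map $\cB_i$ measures its side effect on row $i$.

\begin{lemma}[Stored gradients]\label{lem:dictionary}
There is an event of probability at least $1-N^{-2a-4}$ on which $\|G^{1/2}W^*\|_F\le N/2$, the system above is solvable for every $Y$, and
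\begin{align}\label{eq:leak}
\sum_{l\le j}\|\cB_i(e_lu^\top)\|^2\lap\|u\|^2\qquad\text{for all }u\in\R^p,\ j<i\le m .
\end{align}
On this event, each $\cB_i$ is within $N^{-a-1}$ in operator norm of a map that is independent of $W^*$ and also satisfies Eq.~\eqref{eq:leak}.
\end{lemma}

\begin{proof}
First replace $N^{-C_3}U_t$ by rows $j+1,\dots,j+p$ of $Z_t$. The resulting matrices $\mathsf G_t$ do not depend on $W^*$. Each entry is a sum of $b$ independent centered subexponential variables. So all entries are at most $CL\sqrt b$, except with probability $N^{-C}$. The vectorized $\mathsf G_{t,[j]}$ has covariance $2bI$, and $jp\le T/L^4$. Part 2 of Fact~\ref{fact:tropp}, after truncation at this entry bound, shows that the sum of their outer products dominates $T_0bI/2$. Hence the system is solvable, and $c_t(Y)=\langle M_t,Y\rangle$ with
\[
\sum_t\langle M_t,Y\rangle^2\le\frac{2\|Y\|_F^2}{T_0b}.
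\]
In particular, $\|\sum_tM_t^\top M_t\|\le2j/(T_0b)$ and $\|\sum_tM_tM_t^\top\|\le2p/(T_0b)$.

Negating the first $j$ rows of $Z_{2t-1}$ and $Z_{2t}$ preserves their law. It negates $M_t$, and leaves all other $M_s$ and all $\mathsf G_{s,i}$, $i>j$, unchanged. Thus the map $u\mapsto(\cB_i(e_lu^\top))_{l\le j}$, whose matrix is $\sum_tM_t\otimes\mathsf G_{t,i}$, is conditionally a series with random signs. Its variance parameter is at most
\[
\max_t\|\mathsf G_{t,i}\|^2\cdot\frac{2(j+p)}{T_0b}\le\frac{CL^2p(j+p)}{T_0}\le CL^2 .
\]
Part 3 of Fact~\ref{fact:tropp} and a union bound over $i$ give Eq.~\eqref{eq:leak}.

With the required probability, the true matrices $\mathsf G_t$ differ from these by at most $N^{C-C_3}$, with $C$ independent of $C_3$. The system is polynomially well conditioned, so a large $C_3$ proves the remaining claims.
\end{proof}

Until the last paragraph of this section, expectations are restricted to this event. By Eq.~\eqref{eq:leak}, $\E\|\cB_i(Y)\|^2\lap\tr\Sigma$ whenever, given $\cB_i$, the rows of $Y$ are centered and uncorrelated with covariances at most $\Sigma$.

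Use the next $N'=\lfloor T/3\rfloor b$ samples to compute the least-squares estimate $\wh W$ on the first $m'=\lfloor m/8\rfloor\ge j$ coordinates. It serves only to choose coefficients. Put $\wh E=(G^{1/2}(\wh W-W^*))_{[j]}$. Given $W^*$, the inverse Wishart formula shows that the rows of $\wh E$ are centered and uncorrelated, with covariance $\Sigma'/(N'-m'-1)$. Here $\Sigma'$ is the covariance of the part of $y$ not explained by these coordinates. We have
\[
\frac{\E\tr\Sigma'}{N'-m'-1}\le\frac{C(\sigma^2+m^{1-a})}N\le Ck_*^{-a}.
\]
Therefore, with $\delta_i:=-\cB_i(\wh E)$,
\begin{align}\label{eq:bias}
\E\|\wh E\|_F^2\le Cjk_*^{-a},\qquad\E\|\delta_i\|^2\lap k_*^{-a}.
\end{align}

For a query $Q$, let $\mathsf e_i(Q)$ be row $i$ of $G^{1/2}(Q-W^*)$. The point $Q^{\rm init}=\mathcal D((G^{-1/2}\wh W)_{[j]})$ agrees with $\wh W$ on its first $j$ rows. Split $\wh W$ into $W^*$ and its error. For the first part use the map in Lemma~\ref{lem:dictionary} that is independent of $W^*$. For $j<i\le m$, this gives
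\begin{align}\label{eq:init}
\E\|\mathsf e_i(Q^{\rm init})\|^2\lap\lambda_i+\lambda_i^2(j^a+j^{2a}k_*^{-a})\le C\lambda_i .
\end{align}

From now on, replace each gradient $g$ by
\[
\wt g:=\big(g-\mathcal D((G^{-1/2}g)_{[j]})\big)/b .
\]
It lies in the gradient span, and its first $j$ rows vanish. If the query $Q$ agrees with $\wh W$ on the first $j$ rows, then for $j<i\le m$,
\begin{align}\label{eq:oracle}
(G^{1/2}\wt g)_i=\lambda_i(\mathsf e_i(Q)+\delta_i+\nu_i),\qquad\E[\nu_i\mid\text{past}]=0,\qquad\E[\|\nu_i\|^2\mid\text{past}]\lap\loss(Q)/b .
\end{align}
Indeed, the bracket is an average of $b$ copies of $z_iu-\cB_i(z_{[j]}u^\top)$, where $u$ is the residual. The variance bound follows from Eq.~\eqref{eq:leak} and $\mathrm{Var}(z^\top Mz)\le2\|M\|_F^2$, applied to each coordinate.

\subsection{One Accelerated Epoch}\label{sec:accelerate}

Put $\tau=\lfloor T/L^3\rfloor$, $\varrho=1-1/\tau$, $\theta=2-1/L$ and $t_*=\lceil(2a+2)\tau L\rceil$. Define $a_s$ by $\sum_{s\ge0}a_sw^s=(1-w)^{-\theta}$. An epoch with parameter $\mu$ starts from $Q^{(0)}$ and queries
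\[
Q^{(t)}=Q^{(0)}-\frac1{\varrho\mu\tau^\theta}\sum_{s<t}a_{t-1-s}\wt g_s,\qquad 0\le t<t_*,
\]
where $\wt g_s$ is computed at $Q^{(s)}$. It returns $\overline Q=(1-\varrho)\sum_{t<t_*}\varrho^tQ^{(t)}+\varrho^{t_*}Q^{(0)}$. The first $j$ rows never change.

\begin{lemma}[One epoch]\label{lem:epoch}
Suppose that:
\begin{itemize}
\item $k_0^{-a}\le\mu\le j^{-a}$, $1\le\alpha\lap1$, and $C'$ is large enough.
\item $Q^{(0)}$ agrees with $\wh W$ on the first $j$ rows.
\item $\E\|\mathsf e_i(Q^{(0)})\|^2\le\alpha^2\min\{\lambda_i,2\mu\}$ for $j<i\le m$.
\end{itemize}
Then $\E\|\mathsf e_i(\overline Q)\|^2\le(\alpha+2)^2\min\{\lambda_i,\mu\}$ for $j<i\le m$.
\end{lemma}

\begin{proof}
Fix $i$. Put $s_i=\lambda_i/\mu$ and $\beta=s_i/(\varrho\tau^\theta)$. By Eq.~\eqref{eq:budget}, $\beta\le(4L)^{-2}$. Set the noise in Eq.~\eqref{eq:oracle} to zero from time $t_*$ on, and continue the sequence $x_t=\mathsf e_i(Q^{(t)})$ by the same linear recursion. Its generating function is
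\begin{align}\label{eq:generating}
x(w)=\frac{(1-\Phi(w))x_0-\Phi(w)\delta_i}{1-w}-\Phi(w)\nu(w),\qquad\Phi(w):=\frac{\beta w}{(1-w)^\theta+\beta w},
\end{align}
where $\nu(w)$ is the generating function of the noise in row $i$. For $|w|\le1$,
\begin{align*}
|(1-w)^\theta+\beta w|&\ge|(1-w)^\theta+\beta|-\beta|1-w|\\
&\ge\big(\cos(\theta\pi/4)-\beta^{1/\theta}\big)(|1-w|^\theta+\beta)\\
&\ge(|1-w|^\theta+\beta)/(4L),
\end{align*}
where the second step uses $|\arg(1-w)|\le\pi/2$ and Young's inequality, and the third uses $\cos(\theta\pi/4)\ge1/(2L)$. So Eq.~\eqref{eq:generating} is analytic in the open unit disc. For $w=\sqrt\varrho\,e^{\mathrm i\phi}$ with $|\phi|\le\pi$, we have $|1-w|\ge(\tau^{-1}+|\phi|)/C$. Hence on this circle
\[
|1-\Phi|\lap1,\qquad|\Phi|\lap\min\{1,s_i(1+\tau|\phi|)^{-2}\}.
\]

Let $\overline\loss=\tau^{-1}\sum_{t<t_*}\varrho^t\E\loss(Q^{(t)})$, which is finite. The noise terms are martingale differences, so Parseval's identity and Eq.~\eqref{eq:oracle} give
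\begin{align}\label{eq:parseval}
\frac1\tau\sum_{t\ge0}\varrho^t\E\|x_t\|^2\lap\E\|x_0\|^2+\min\{1,s_i^2\}\E\|\delta_i\|^2+\frac{\min\{s_i^{1/2},s_i^2\}}{\tau b}\,\overline\loss .
\end{align}
We have $\sum_{i>j}\min\{s_i^{1/2},s_i^2\}\lap k_0+j(k_0/j)^{a/2}$. Sum Eq.~\eqref{eq:parseval} over $i$, and add the label noise and the rows that do not change. By Eq.~\eqref{eq:budget}, the coefficient of $\overline\loss$ on the right is at most $1/2$. The hypothesis and Eq.~\eqref{eq:bias} then give
\begin{align}\label{eq:stable}
\overline\loss\lap\sigma^2+\mu^{1-1/a}.
\end{align}

Since $\Phi(\varrho)=\lambda_i/(\lambda_i+\mu)$, Eq.~\eqref{eq:generating} at $w=\varrho$ reads
\[
(1-\varrho)x(\varrho)=\frac\mu{\lambda_i+\mu}x_0-\frac{\lambda_i}{\lambda_i+\mu}\big(\delta_i+(1-\varrho)\nu(\varrho)\big).
\]
The second moment of the last bracket is $\lap k_*^{-a}+\overline\loss/N\lap\mu L^{-C'}$, so it is at most $\mu$. By Cauchy--Schwarz, Eq.~\eqref{eq:parseval} and $\varrho^{t_*/2}\le N^{-a-1}$, the left side is within $N^{-a}$ of $\mathsf e_i(\overline Q)$ in root mean square. Minkowski's inequality now gives
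\[
(\E\|\mathsf e_i(\overline Q)\|^2)^{1/2}\le\frac{\alpha\mu\sqrt{\lambda_i}+\lambda_i\sqrt\mu}{\lambda_i+\mu}+N^{-a}\le(\alpha+2)\min\{\lambda_i,\mu\}^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of the Upper Bound}\label{sec:upperproof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Starting from $Q^{\rm init}$, run epochs with $\mu=j^{-a},j^{-a}/2,\dots$ as long as $\mu\ge k_0^{-a}$. There are $O(L)$ epochs, and they use $O(\tau L^2)\le T/3$ steps. Eq.~\eqref{eq:init} starts the induction in Lemma~\ref{lem:epoch}, and $\alpha$ grows by $O(L)$ in total. The last $\mu$ is below $2k_0^{-a}$. On the event of Lemma~\ref{lem:dictionary}, the expected error is therefore
\[
\lap jk_*^{-a}+\sum_i\min\{\lambda_i,2k_0^{-a}\}+\sum_{i>m}\lambda_i\le Ck_0^{1-a}=\wt O(k_*^{1-a}).
\]

It remains to enforce the norm bound. Stop and output $0$ if a query or the output has norm above $N^K$, or if the output has $\|G^{1/2}Q\|_F>N$. On the event of Lemma~\ref{lem:dictionary}, the last rule can only reduce the error. On the same event, Eq.~\eqref{eq:stable} bounds the second moments of all iterates by $N^C$, with $C$ depending only on $a$. For large $K$, the probability that this event fails or that a norm exceeds $N^K$ is thus at most $2N^{-2a-4}$. Since $\err\le(N+\|G^{1/2}W^*\|_F)^2$ always holds, Cauchy--Schwarz shows that these outcomes contribute $O(N^{-a})$.
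\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the best scaling law of one-pass gradient-span methods for multiple regression, up to logarithmic factors, at every batch size and for $p\le\sqrt T$ outputs. At constant noise, the exponents of~\cite{cgl25} are optimal. At low noise they can be improved, and the size of the improvement depends polynomially on $p$. To avoid this cost, a one-pass method with polynomially bounded iterates must leave the gradient span, for example by using a separate coefficient for each output.

The results have several limitations. They use the spectral sketch, or no sketch in the lower bound, and do not treat the Gaussian sketch. The hard spectrum is an $N$-dependent rounding of $i^{-a}$, and we do not prove the lower bound for the unrounded spectrum. The matching method uses $G$ and stores many gradients, so its role is to certify tightness. We do not determine the optimal law for $p>\sqrt T$ or for iterates of superpolynomial size.

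\end{document}
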